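\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Short Convexity Proof for Robust Adaptive Barrier Lyapunov Control with a Feasible Virtual Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the closed-loop theorem behind the robust adaptive Lyapunov-based model predictive control (RALMPC) scheme of Protoulis and Alexandridis. The feedback damping, the leakage and the parameter projection together form the gradient of one convex function. A single tangent inequality therefore replaces the barrier comparison bound, four projection inequalities and four uses of Young's inequality. Two conditions that the original argument uses, but its statement omits, are made explicit: the true parameters lie in the projection sets, and the virtual control does not reach the velocity bound. Counterexamples show that the theorem is false if either is dropped. Under both, the exponential Lyapunov estimate, the ultimate tracking bound, the state constraints and boundedness of the closed-loop state follow with explicit constants. The input is bounded when the virtual control keeps a uniform margin. The argument covers constant, slowly varying and dwell-time switched disturbances, and it applies to the predictive controller when the contractive constraint is enforced in continuous time.
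\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{controller} for an uncertain plant often has to learn the dynamics while keeping the state within hard limits. Designs for this task combine several mechanisms, one for each source of uncertainty. Their analysis usually treats each mechanism by a separate estimate, which lengthens the proof and makes its hypotheses harder to track.

Barrier Lyapunov functions \cite{tee2009} enforce limits by growing without bound near them. The integral barrier Lyapunov functionals (iBLFs) of Tee and Ge \cite{tee2012} constrain the states directly, and Tang \emph{et al.} \cite{tang2016} combined them with adaptive neural control. These designs require a feasibility check, since every virtual control must respect the limit of the corresponding state. Zhao and Song \cite{zhao2019} removed this requirement by using a different controller.

Lyapunov-based model predictive control (MPC) \cite{mhaskar2006} transfers the guarantees of a given controller to an optimizer through a contractive constraint. Protoulis and Alexandridis \cite{pa2026} built RALMPC in this way on an iBLF controller with leakage \cite{ioannou1984}, projection \cite{pomet1992} and a smooth robustifying term \cite{polycarpou1996}. Their main result, \cite[Thm.~1]{pa2026}, asserts boundedness, practical tracking and constraint satisfaction. Its proof, the only one known to us, applies a projection inequality and Young's inequality to each of four estimates, and then quotes a two-sided iBLF comparison bound.

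Convexity is known to underlie these steps individually. The upper iBLF bound of \cite{tee2012} rests on monotonicity of the integrand, which is convexity of the functional. The projection inequality follows from convexity of the boundary function \cite{lavretsky2011}, and leakage is the gradient of a quadratic regularizer \cite{gaudio2019,patil2026}. Bregman divergences serve as adaptive Lyapunov functions in \cite{boffi2019}. Applying the tangent inequality to a time-varying, strongly convex loss is the basic step of online gradient analysis \cite{hazan2007}.

Here that step is applied once, to the states and the estimates jointly. The contributions are the following:
\begin{itemize}[leftmargin=*]
\item The conclusions of \cite[Thm.~1]{pa2026} are derived for the same controller and Lyapunov function from one convex potential. Only calculus and the existence and continuation theorems for differential equations are taken as known.

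\item The theorem is shown to be false as printed. It needs the true parameters to lie in the projection sets, and the virtual control to stay inside the velocity limit. Both facts are used in \cite{pa2026}, but the second does not follow from its validity at $t=0$, as is claimed there. We assume both, with a uniform margin for the bound on the input, and give an explicit gain condition that ensures this margin.

\item The same proof handles slowly varying and switched disturbances, as well as any input that meets the contractive constraint in continuous time.
\end{itemize}

Section~\ref{sec:problem} fixes the setting, and section~\ref{sec:design} recalls the controller and proves the theorem. Section~\ref{sec:mpc} treats RALMPC, section~\ref{sec:cases} gives the counterexamples, and section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}
\label{sec:problem}

\subsection{System Dynamics}
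The plant of \cite{pa2026} is
\begin{equation}
\dot x_1=x_2,\qquad \dot x_2=f_n(x)+bu+F(x)+d,
\label{eq:plant}
\end{equation}
with $f_n$ known, $F$ unknown, and both locally Lipschitz. The state must remain in $\mathcal X=(-\bar x_1,\bar x_1)\times(-\bar x_2,\bar x_2)$.

\textit{Assumption 1}: The state is measured, and the unknown constant $b$ is positive.

\textit{Assumption 2}: The disturbance is constant and $|d|\le\bar D$.

\textit{Remark 1}: Constant disturbances are the setting of \cite[Thm.~1]{pa2026}, as stated in \cite[Rem.~5]{pa2026}. Proposition~\ref{prop:dist} below allows $d$ to drift and to jump.

\subsection{Preliminaries}
On the closure of $\mathcal X$, write
\begin{equation}
F(x)=Z(x)^Tw^*+\epsilon(x),\qquad |\epsilon(x)|\le\bar\epsilon,
\end{equation}
where $Z$ is a vector of Gaussian basis functions. Collect the unknowns and their estimates in four blocks,
\begin{equation*}
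\theta=(b,w^*,\bar\epsilon,d),\quad
\hat\theta=(\hat b,\hat w,\hat\epsilon,\hat d),\quad
\tilde\theta=\hat\theta-\theta .
\end{equation*}
For block $j=1,\dots,4$, a center $m_j$, a radius $R_j>0$ and a tolerance $e_j>0$ define a convex function and a ball:
\begin{equation*}
G_j(\vartheta)=\frac{|\vartheta-m_j|^2-R_j^2}{e_jR_j^2},\qquad
\mathcal S_j=\{G_j\le1\}.
\end{equation*}
As in \cite{pa2026}, they are chosen so that $\mathcal S_1\subset(0,\infty)$ and $\mathcal S_3\subset(0,\epsilon_{\max}]$.

\textit{Assumption 3}: For every $j$, $\hat\theta_j(0)\in\mathcal S_j$ and $G_j(\theta_j)\le0$.

These are the usual hypotheses \cite{lavretsky2011} of the projection properties invoked in \cite[(23), (24)]{pa2026}.

We also use the bound of \cite{polycarpou1996}: for $\phi_p>0$ and $\kappa=0.2785$,
\begin{equation}
|s|-s\tanh(s/\phi_p)\le\kappa\phi_p .
\label{eq:tanh}
\end{equation}
Indeed, with $y=2|s|/\phi_p$ the left side is $\phi_py/(1+e^y)$, and $\kappa+e^{y+\ln\kappa}\ge\kappa+1+\ln\kappa+y\ge y$ because $\ln\kappa>-1.2785$.

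\subsection{Control Problem Formulation}
The output $x_1$ should follow a reference $r$ up to a bounded residual error, while $x(t)\in\mathcal X$ and the closed-loop signals stay bounded.

\textit{Assumption 4}: The reference is $\mathcal C^2$, with $|r|\le\bar r<\bar x_1$, $|\dot r|\le\bar v<\bar x_2$ and $\ddot r$ bounded.

\section{Lyapunov Design}
\label{sec:design}

\subsection{Control and Adaptation Laws}
The laws below are those of \cite{pa2026}, in compact notation. Put $a_0=r$ and, for $i=1,2$,
\begin{align*}
g_i(y)&=\frac{\bar x_i^2}{\bar x_i^2-y^2}, & z_i&=x_i-a_{i-1},\\
\rho_i&=\int_0^1g_i(a_{i-1}+\tau z_i)\,d\tau, & s_i&=g_i(x_i)z_i .
\end{align*}
Without an argument, $g_i$ means $g_i(x_i)$. For gains $k_1,k_2>0$, the virtual control and the input are
\begin{align}
a_1&=-k_1z_1+\rho_1\dot r/g_1,\label{eq:a1}\\
u&=(u_n+u_r)/\hat b,\qquad u_r=-\hat\epsilon\tanh(s_2/\phi_p),\label{eq:u}\\
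u_n&=-f_n-Z^T\hat w-\hat d-k_2z_2-(s_1-\rho_2\dot a_1)/g_2 .\label{eq:un}
\end{align}
Here $a_1$ is smooth in $(x_1,r,\dot r)$, so $\dot a_1$ is a smooth function of $(x,r,\dot r,\ddot r)$. Let $\gamma_j,\sigma_m>0$ and
\begin{equation*}
Y=(s_2u,\ s_2Z,\ |s_2|,\ s_2),\qquad p_j=Y_j-\sigma_m\hat\theta_j .
\end{equation*}
The projected adaptation laws are
\begin{equation}
\dot{\hat\theta}_j=\gamma_j\big(p_j-\nu_j\nabla G_j(\hat\theta_j)\big).
\label{eq:adapt}
\end{equation}
The multiplier is $\nu_j=G_j\,p_j^T\nabla G_j/|\nabla G_j|^2$ if $G_j>0$ and $p_j^T\nabla G_j>0$, and $\nu_j=0$ otherwise, with everything evaluated at $\hat\theta_j$. Wherever $G_j\ge1$,
\begin{equation*}
\dot G_j=\gamma_j\big(p_j^T\nabla G_j-G_j\max\{p_j^T\nabla G_j,0\}\big)\le0 .
\end{equation*}
Hence $\hat\theta_j$ never leaves $\mathcal S_j$.

The Lyapunov function of \cite{pa2026} is
\begin{equation}
V_c=\sum_{i=1}^2B_i(x_i,a_{i-1})+\sum_{j=1}^4\frac{|\tilde\theta_j|^2}{2\gamma_j},
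\label{eq:V}
\end{equation}
where, for $|y|,|a|<\bar x_i$, the iBLF is
\begin{align}
B_i(y,a)&=\int_a^y(\xi-a)g_i(\xi)\,d\xi\label{eq:Bint}\\
&=\frac{\bar x_i}{2}\sum_{\pm}(\bar x_i\pm a)\ln\frac{\bar x_i\pm a}{\bar x_i\pm y}.\label{eq:Blog}
\end{align}
The two expressions vanish at $y=a$ and have the same derivative in $y$. The second is $\bar x_i^2$ times a binary relative entropy. Three properties can be read off:
\begin{enumerate}[leftmargin=*,label=(B\arabic*)]
\item $B_i(y,a)\ge(y-a)^2/2$, because $g_i\ge1$.
\item $B_i$ is convex in $y$, because $-\ln$ is convex and $\bar x_i\pm a>0$.
\item $B_i\to\infty$ as $|y|\to\bar x_i$, uniformly for $a$ in a compact subset of $(-\bar x_i,\bar x_i)$. Indeed, one summand of \eqref{eq:Blog} diverges uniformly while the other stays bounded.
\end{enumerate}

\subsection{Closed-loop Analysis}
For $x\in\mathcal X$, the integral $\rho_2$ diverges exactly when $|a_1|\ge\bar x_2$. The controller is therefore defined on
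\begin{equation*}
\Omega=\{(t,x,\hat\theta):\ t\ge0,\ x\in\mathcal X,\ |a_1|<\bar x_2,\ \hat b>0\}.
\end{equation*}
There the closed-loop vector field is continuous, and locally Lipschitz in $(x,\hat\theta)$. Let $[0,T)$ be the maximal interval of a solution in $\Omega$. We call the virtual control \emph{feasible} if it does not reach $\pm\bar x_2$ in finite time, that is,
\begin{equation}
\sup_{0\le t<T'}|a_1(t)|<\bar x_2\quad\text{for every finite }T'\in(0,T].
\label{eq:feas}
\end{equation}
This is the requirement of \cite[Rem.~3]{pa2026}. It is necessary for the controller to be defined at all times, since $T=\infty$ implies \eqref{eq:feas} by continuity.

\begin{theorem}\label{thm:main}
Let assumptions 1--4 hold for the loop \eqref{eq:plant}, \eqref{eq:a1}--\eqref{eq:adapt}, with $x(0)\in\mathcal X$ and $|a_1(0)|<\bar x_2$. Set
\begin{align*}
\lambda&=\min\{k_1,k_2,\sigma_m\gamma_1,\dots,\sigma_m\gamma_4\},\\
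\mu_o&=\kappa\phi_p\epsilon_{\max}+\frac{\sigma_m}{2}\big(b^2+|w^*|^2+\bar\epsilon^2+\bar D^2\big).
\end{align*}
Then, on $[0,T)$,
\begin{equation}
V_c(t)\le\Big(V_c(0)-\frac{\mu_o}{\lambda}\Big)e^{-\lambda t}+\frac{\mu_o}{\lambda}.
\label{eq:bound}
\end{equation}
If the virtual control is feasible, then $T=\infty$ and:
\begin{enumerate}[leftmargin=*]
\item Estimate \eqref{eq:bound} holds for all $t\ge0$. In particular, for each $\eta>0$ there is $T_\eta$ with $V_c(t)\le\mu_o/\lambda+\eta$ for $t\ge T_\eta$.
\item $|z_i(t)|\le\sqrt{2(\mu_o/\lambda+\eta)}$ for $t\ge T_\eta$ and $i=1,2$.
\item $x(t)\in\mathcal X$ for all $t\ge0$.
\item The signals $x,z_1,z_2,a_1,\hat\theta,\tilde\theta$ are bounded. So are $u$, $\dot x$ and $\dot{\hat\theta}$ if $\sup_{t\ge0}|a_1(t)|<\bar x_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{$1^{\text{st}}$ Step (backstepping cancellation, as in \cite{pa2026})}: Differentiating \eqref{eq:Bint} along the solution gives $\dot B_i=s_i(\dot x_i-\rho_i\dot a_{i-1}/g_i)$. Since $\dot x_1=z_2+a_1$ and $bu=u_n+u_r-\tilde bu$,
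\begin{align*}
\dot B_1&=-k_1z_1s_1+s_1z_2,\\
\dot B_2&=-k_2z_2s_2-s_1z_2-s_2(\tilde bu+\tilde w^TZ+\tilde d)+s_2(\epsilon+u_r).
\end{align*}
By \eqref{eq:tanh}, $s_2(\epsilon+u_r)\le-(\hat\epsilon-\bar\epsilon)|s_2|+\kappa\phi_p\epsilon_{\max}$. The parameter errors thus contribute $-\tilde\theta^TY$, which cancels against \eqref{eq:adapt}. We obtain $\dot V_c\le\kappa\phi_p\epsilon_{\max}-Q$, where
\begin{equation*}
Q=\sum_ik_iz_is_i+\sum_j\nu_j\tilde\theta_j^T\nabla G_j(\hat\theta_j)+\sigma_m\tilde\theta^T\hat\theta .
\end{equation*}

\textit{$2^{\text{nd}}$ Step (one tangent inequality)}: Fix $t$, freeze the numbers $a_0,a_1$ and $\nu_j\ge0$, and define for $y\in\mathcal X$
\begin{equation*}
\Phi(y,\vartheta)=\sum_ik_iB_i(y_i,a_{i-1})+\sum_j\nu_jG_j(\vartheta_j)+\frac{\sigma_m}{2}|\vartheta|^2 .
\end{equation*}
With $P=(x_1,x_2,\hat\theta)$ and $P^*=(a_0,a_1,\theta)$, we have $Q=(P-P^*)^T\nabla\Phi(P)$. The two sums in $\Phi$ are convex, by (B2) and the form of $G_j$, so they lie above their tangent planes at $P$. At $P^*$, the last term exceeds its tangent plane by exactly $\sigma_m|\tilde\theta|^2/2$. Therefore
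\begin{equation}
Q\ge\Phi(P)-\Phi(P^*)+\frac{\sigma_m}{2}|\tilde\theta|^2 .
\label{eq:tangent}
\end{equation}
Now $\Phi(P)\ge\sum_ik_iB_i$ because $\nu_jG_j(\hat\theta_j)\ge0$. Also $\Phi(P^*)\le\sigma_m|\theta|^2/2$ because $B_i(a,a)=0$ and $G_j(\theta_j)\le0$. Hence $Q\ge\lambda V_c-\sigma_m|\theta|^2/2$, and
\begin{equation}
\dot V_c\le-\lambda V_c+\mu_o .
\label{eq:diss}
\end{equation}
Multiplying by $e^{\lambda t}$ and integrating gives \eqref{eq:bound}.

\textit{$3^{\text{rd}}$ Step (continuation)}: Suppose that $\sup_{[0,T)}|a_1|<\bar x_2$. By \eqref{eq:bound}, (B3) and $|r|\le\bar r$, the state stays in a compact subset of $\mathcal X$, while $\hat\theta_j\in\mathcal S_j$. If $T$ were finite, \eqref{eq:feas} would put us in this case, and the solution would stay in a compact subset of $\Omega$, contradicting maximality. So $T=\infty$, which gives 1), 3) and the first part of 4), and 2) follows from (B1). Finally, if $\sup_{t\ge0}|a_1|<\bar x_2$, then $(x,\hat\theta,a_1,r,\dot r,\ddot r,d)$ stays in a compact set on which the formulas for $u$, $\dot x$ and $\dot{\hat\theta}$ are continuous. This completes 4).
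\end{proof}

\textit{Remark 2}: Theorem~\ref{thm:main} gives the estimates of \cite{pa2026} with the unspecified constants there set to $c_{1i}=1/2$ and $c_{2i}=1$, the values of \cite{tee2012}, and with no larger $\mu_o$. Inequality \eqref{eq:tangent} does the work of \cite[(30)--(33), (36)--(40), (42)--(44)]{pa2026}. It also explains the two added hypotheses: feasibility places $P^*$ in the domain of $\Phi$, and assumption 3 bounds $\Phi(P^*)$.

\textit{Remark 3}: The lower bound $c_{1i}g_iz_i^2\le B_i$ in \cite[(42)]{pa2026} is not used here, and it fails on $\mathcal X$ for every $c_{1i}>0$. At $a=0$ one has $B_i=(\bar x_i^2/2)\ln g_i$ and $g_iz_i^2=\bar x_i^2(g_i-1)$, and their ratio tends to zero at the boundary. Property (B1) is sufficient.

Feasibility can be ensured in advance by the following explicit version of the checks in \cite{tee2012,tang2016}.

\begin{prop}\label{prop:gain}
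Let assumptions 1--4 hold, and suppose that
\begin{equation}
k_1\zeta+\tfrac12\big(1+g_1(\bar r)\big)\bar v<\bar x_2
\label{eq:gain}
\end{equation}
with $\zeta=\bar x_1+\bar r$. Then all conclusions of theorem~\ref{thm:main}, including boundedness of $u$, hold for every $x(0)\in\mathcal X$. For a given $x(0)\in\mathcal X$ with $|a_1(0)|<\bar x_2$, it suffices that \eqref{eq:gain} hold with $\zeta=\sqrt{2\max\{V_c(0),\mu_o/\lambda\}}$.
\end{prop}

\begin{proof}
In both cases $|z_1|\le\zeta$, in the second by \eqref{eq:bound} and (B1). Convexity of $g_1$ gives $\rho_1\le(g_1(x_1)+g_1(r))/2$, so $\rho_1/g_1\le(1+g_1(\bar r))/2$. By \eqref{eq:a1}, the left side of \eqref{eq:gain} bounds $|a_1|$ initially and throughout $[0,T)$.
\end{proof}

\begin{prop}\label{prop:dist}
In place of assumption 2, let $d$ be right-continuous and piecewise $\mathcal C^1$, with $|d|\le\bar D$, $|\dot d|\le\delta$ and $G_4(d(t))\le0$. Let its jump times satisfy $t_k-t_{k-1}\ge\tau_d>0$, where $t_0=0$. Let $\Delta$ be the length of $\mathcal S_4$ and $J=\Delta^2/(2\gamma_4)$. Then theorem~\ref{thm:main} holds with $\mu_o$ replaced by
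\begin{equation*}
\mu_o+\frac{\Delta\delta}{\gamma_4}+\frac{\lambda J}{1-e^{-\lambda\tau_d}} .
\end{equation*}
The last term can be omitted if $d$ has no jumps.
\end{prop}

\begin{proof}
We have $|\tilde d|\le\Delta$. Between jumps, the right side of \eqref{eq:diss} gains $-\tilde d\dot d/\gamma_4\le\Delta\delta/\gamma_4$. Each jump raises $V_c$ by at most $J$. If $n$ jumps occur up to time $t$, then $n\tau_d\le t$, so they add to \eqref{eq:bound} at most
\begin{equation*}
J\sum_{k=1}^ne^{-\lambda(t-t_k)}\le J\,\frac{1-e^{-\lambda n\tau_d}}{1-e^{-\lambda\tau_d}}\le J\,\frac{1-e^{-\lambda t}}{1-e^{-\lambda\tau_d}} .
\end{equation*}
This gives \eqref{eq:bound} with the new constant. The third step is unchanged, since bounded intervals contain finitely many jumps.
\end{proof}

\section{RALMPC Controller}
\label{sec:mpc}
RALMPC keeps \eqref{eq:adapt} and replaces $u_n$ in \eqref{eq:u} by the output $u_{mpc}$ of an optimizer. By \eqref{eq:un}, its contractive constraint \cite[(51)]{pa2026} is equivalent to
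\begin{equation}
s_2(u_{mpc}-u_n)\le0 .
\label{eq:contract}
\end{equation}
As in the proof of \cite[Thm.~2]{pa2026}, we impose it in continuous time.

\begin{theorem}\label{thm:mpc}
Let assumptions 1--4 hold. Estimate \eqref{eq:bound} holds along every locally absolutely continuous RALMPC solution in $\Omega$ that satisfies \eqref{eq:contract} almost everywhere. If the solution is defined for all $t\ge0$, it has properties 1)--3) and the first part of 4) of theorem~\ref{thm:main}, and $u$ is bounded whenever $u_{mpc}$ is. If $u_{mpc}$ is a continuous feedback on $\Omega$ satisfying \eqref{eq:contract}, then every maximal solution with a feasible virtual control is defined for all $t\ge0$.
\end{theorem}

\begin{proof}
The only change in the first two steps is that $\dot B_2$ gains the nonpositive term $s_2(u_{mpc}-u_n)$. The continuation argument needs only a continuous vector field. Lastly, $|u|\le(|u_{mpc}|+\epsilon_{\max})/\min\mathcal S_1$.
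\end{proof}

\textit{Remark 4}: No claim is made here about sampled implementations or about recursive feasibility of the optimal control problem.

\section{Counterexamples}
\label{sec:cases}
Both examples have $\bar x_1=\bar x_2=1$ and $x(0)=0$. Both satisfy all hypotheses printed in \cite[Thm.~1]{pa2026}.

\subsection{Case I: Loss of Feasibility}
\subsubsection{Setup Description}
Take any plant and design parameters satisfying assumptions 1--3, and
\begin{equation*}
r(t)=0.8-0.01\cos(90t).
\end{equation*}
Assumption 4 holds with $\bar r=0.81$ and $\bar v=0.9$. Since $a_1(0)=0.79k_1$, the initial test of \cite[Rem.~3]{pa2026} is passed whenever $k_1<1/0.79$.

\subsubsection{Results}
Suppose that some input keeps $x$ in $\mathcal X$ up to $t^*=\pi/180<0.02$. At that time $|x_1|<0.02$, $r=0.8$ and $\dot r=0.9$, so $z_1<0$. From $g_1(y)\ge1+y^2$,
\begin{equation*}
\rho_1\ge1+\frac{r^2+rx_1+x_1^2}{3}\ge1+\frac{r^2}{4}=1.16 .
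\end{equation*}
Consequently,
\begin{equation*}
a_1(t^*)\ge0.9\cdot1.16\cdot(1-0.02^2)>1 .
\end{equation*}
The integrals defining $\rho_2$ and $B_2$ then cross a nonintegrable pole, so neither $u_n$ nor $V_c$ is defined. Thus conclusions 1) and 3) cannot both hold, for any gains and any input, including that of RALMPC.

\subsection{Case II: Disturbance Outside the Projection Set}
\subsubsection{Setup Description}
Take $r\equiv0$ and $k_1=1/2$. Then $a_1=-x_1/2$, and \eqref{eq:gain} holds with $\zeta=1$. Fix all other data except the constant $d$ and its bound $\bar D$, with $\hat\theta_j(0)\in\mathcal S_j$.

\subsubsection{Results}
Suppose that $x(t)\in\mathcal X$ on $[0,1/2]$. On this interval $|x_1|\le1/2$, $|s_1|\le2/3$ and $|\dot a_1|\le1/2$. Also $\rho_2\le\max\{g_2(a_1),g_2(x_2)\}$, so $\rho_2/g_2\le g_2(1/4)$. The estimates remain in $\mathcal S_j$ whatever the true parameters are. Hence \eqref{eq:u} and \eqref{eq:un} give $|f_n+bu+F|\le C$ with $C$ independent of $d$. For $d\ge C+2$ we get $x_2(1/2)\ge1$, a contradiction. Conclusion 3) can therefore fail without assumption 3.

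\section{Conclusions}
\label{sec:conclusions}
The dissipative terms of the adaptive iBLF controller of \cite{pa2026} are the gradient of one convex potential, and one tangent inequality for it yields the Lyapunov estimate. When the true parameters lie in the projection sets and the virtual control is feasible, global existence, the tracking bounds and the state constraints follow. A uniform feasibility margin also bounds the input. Neither the parameter condition nor feasibility can be dropped. Extending the argument to the sampled predictive controller is left for future work.

\end{document}
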